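# A Short Proof of the Convergence Rate for Structured High Dimensional Dynamic Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Lian and Zhang gave a convergence rate, in the entropy loss norm, for an estimator of the conditional covariance matrix in a factor model with additive loadings and GARCH errors. We give a short proof of this rate, for the same estimator and over their whole range of moments, dimensions and smoothing parameters. We use their assumptions together with three regularity conditions that their list omits: uniformity across the components, a well conditioned spline design, and factors with an almost everywhere differentiable density and a nonsingular conditional covariance matrix. Two examples show that the printed list alone is insufficient. The proof needs no consistency theorem, score expansion or Hessian for the GARCH parameters. Under the same conditions it gives the rate for the precision matrix, without the extra growth restriction imposed previously.

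**Keywords** Additive Structure · B-spline · Entropy Loss · Factor Models · GARCH · Precision Matrices

**Mathematics Subject Classification (2020)** 62G05 · 62H12 · 62M10

## 1 Introduction

Portfolio allocation requires an estimate of a large covariance matrix and of its inverse. Fan, Fan and Lv [8] showed that observable factors make this possible when the matrix is constant. Covariance matrices that vary with conditioning variables are studied in [5, 6]. Guo, Box and Zhang [11] made the factor model dynamic through single-index loadings and GARCH errors. Yang, Lian and Zhang [14] replaced the single index by an additive structure, fitted by splines. Their main theorem is the subject of this paper.

The only earlier proof we know is the one in [14], and its longest part concerns the GARCH parameters. It establishes their uniform consistency through the theory in [9], compares three versions of the quasi-likelihood, bounds the scores and Hessians, and expands the likelihood equation. The kernel estimate and the passage to the covariance matrix are then taken from [11].

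The theorem, however, concerns only the fitted variances. We therefore measure the error by a distance $\delta$ between the fitted and true ARCH($\infty$) coefficients. A polynomial identity shows that the expected excess quasi-likelihood is at least $c\delta^2$. Sampling and the use of residuals change it by at most $Cr_n(\delta+r_n)$, where $r_n$ is the spline rate. Apart from the effect of the starting values, the minimiser thus has $\delta=O(r_n)$. We never differentiate with respect to the parameter, which need be neither identifiable nor interior. One deviation lemma serves all three estimation steps, and one matrix inequality handles both the covariance matrix and its inverse.

Several ingredients are familiar. Obtaining a rate directly from the minimising property is standard in M-estimation [10]; see [7] for finite sample likelihood bounds in volatility models. The ARMA and ARCH($\infty$) forms of a GARCH process are in [3] and [2]. We centre the spline estimator at its population projection, as in [1]. The deviation lemma follows the truncation and grid method of [12], and the matrix expansion goes back to [8]. Beyond textbook facts, the proof quotes only a Bernstein inequality for bounded mixing sequences [13].

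Sections 2 and 3 recall the model and the estimator. Section 4 states the assumptions and theorems, and Section 5 shows why the assumptions of [14] must be supplemented. The proofs are in the Appendix.

## 2 The structured dynamic covariance matrices

We observe $\mathbf X_t\in\mathbb R^q$ and $\mathbf Y_t=(y_{1t},\dots,y_{p_nt})^{\mathrm T}$ for $t=1,\dots,n$, with $q$ fixed. Writing $\overline{\mathbf X}_t=(1,\mathbf X_t^{\mathrm T})^{\mathrm T}$, the model is
$$y_{it}=\overline{\mathbf X}_t^{\mathrm T}\mathbf a_i(\mathbf X_{t-1})+\epsilon_{it}. \tag{2.1}$$
Each of the $q+1$ coordinates of $\mathbf a_i(\mathbf u)$ is additive, that is, a sum of univariate functions of $u_1,\dots,u_q$. The last $q$ coordinates form the $i$th row of the loading matrix $\mathbf C(\mathbf u)$.

The error process is independent of the factor process. Given its past, the error vector at time $t$ has mean zero and covariance matrix $\mathbf D_t=\mathrm{diag}(\sigma_{1t}^2,\dots,\sigma_{p_nt}^2)$, where
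$$\sigma_{it}^2=\alpha_0+\sum_{j=1}^m\alpha_j\epsilon_{i,t-j}^2+\sum_{j=1}^s\gamma_j\sigma_{i,t-j}^2. \tag{2.2}$$
The parameter $\theta=(\alpha_0,\dots,\alpha_m,\gamma_1,\dots,\gamma_s)$ takes the value $\theta_{0i}$ for the $i$th series.

Let $\boldsymbol\Sigma_x(\mathbf u)=\mathrm{cov}(\mathbf X_t\mid\mathbf X_{t-1}=\mathbf u)$, and let $\mathcal F_n$ be generated by the factors and errors up to time $n$. For Markov factors, the matrix to be estimated is
$$\mathbf M=\mathrm{cov}(\mathbf Y_{n+1}\mid\mathcal F_n)=\mathbf C\boldsymbol\Sigma\mathbf C^{\mathrm T}+\mathbf D,$$
where $\mathbf C=\mathbf C(\mathbf X_n)$, $\boldsymbol\Sigma=\boldsymbol\Sigma_x(\mathbf X_n)$ and $\mathbf D=\mathbf D_{n+1}$.

## 3 Estimation procedure

The estimator of [14] is $\widehat{\mathbf M}=\widehat{\mathbf C}\widehat{\boldsymbol\Sigma}\widehat{\mathbf C}^{\mathrm T}+\widehat{\mathbf D}$, with the three parts defined below. We write $\mathbb P_n\xi_t=(n-1)^{-1}\sum_{t=2}^n\xi_t$.

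### 3.1 Estimation of $\mathbf C$

Let the compact interval $\mathcal I$ be the common range of the factors. On $\mathcal I$ take $\mathcal K$ B-splines of a fixed degree at least one, with quasi-uniform knots. Let $\mathcal G$ be the space of maps $\mathcal I^q\to\mathbb R^{q+1}$ whose coordinates are additive splines. Then $\widehat{\mathbf a}_i$ minimises $\mathbb P_n\{y_{it}-\overline{\mathbf X}_t^{\mathrm T}\mathbf g(\mathbf X_{t-1})\}^2$ over $\mathbf g\in\mathcal G$, and $\widehat{\mathbf C}$ is read off from the vectors $\widehat{\mathbf a}_i(\mathbf X_n)$. The intercepts and centred basis functions used in [14] span this same space.

### 3.2 Estimation of $\boldsymbol\Sigma$

For a kernel $K$ and a bandwidth $h$, $\widehat{\boldsymbol\Sigma}$ is the covariance matrix of $\mathbf X_2,\dots,\mathbf X_n$ when $\mathbf X_t$ receives a weight proportional to $K(\|\mathbf X_{t-1}-\mathbf X_n\|/h)$.

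### 3.3 Estimation of $\mathbf D$

Let $\widehat\epsilon_{it}$, $2\le t\le n$, be the least squares residuals. Define $\widetilde\sigma_{it}^2(\theta)$ for $t\ge2$ by running (2.2) on the residuals, with all starting values equal to $\alpha_0$ or to the first squared residual. Let $\widehat\theta_i$ minimise
$$Q_i(\theta)=\mathbb P_n\{\widehat\epsilon_{it}^2/\widetilde\sigma_{it}^2(\theta)+\log\widetilde\sigma_{it}^2(\theta)\}$$
over the parameter set $\Omega$. The $i$th diagonal entry of $\widehat{\mathbf D}$ is $\widehat\sigma_i^2=\widetilde\sigma_{i,n+1}^2(\widehat\theta_i)$. This last recursion may also be restarted from the first $\max(m,s)$ squared residuals, as in [14]; the proof covers both choices.

## 4 Asymptotic properties

For an estimator $\widehat{\mathbf H}$ of a positive definite matrix $\mathbf H$ of size $p_n$, the entropy loss norm is
$$\|\widehat{\mathbf H}-\mathbf H\|_{\Sigma}=p_n^{-1/2}\|\mathbf H^{-1/2}(\widehat{\mathbf H}-\mathbf H)\mathbf H^{-1/2}\|_F .$$
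The assumptions of [14] are as follows, with their original labels.

- **(C1)** For each $i$, $(\mathbf X_t,\epsilon_{it})$ is stationary and $\alpha$-mixing, with coefficient at lag $l$ at most $\rho_0^l$ for some $\rho_0<1$. The factors lie in $\mathcal I^q$.
- **(C2)** The additive components of the $\mathbf a_i$ have two continuous derivatives.
- **(C3)** $E\mathbf X_t\mathbf X_t^{\mathrm T}$ is nonsingular.
- **(C4)** $\mathbf X_t$ is a Markov chain. Its first and second moments given $\mathbf X_{t-1}=\mathbf u$ have two continuous derivatives on $\mathcal I^q$.
- **(C5)** Each GARCH process is strictly stationary and ergodic, and $\sup_iE\sigma_{it}^{2d}<\infty$ for some $d>2$.
- **(C6)** For each $i$, the innovations $\nu_{it}=\epsilon_{it}/\sigma_{it}$ are i.i.d. and nondegenerate, with $E\nu_{it}^2=1$ and $\sup_iE|\nu_{it}|^{2d}<\infty$. As usual, $\nu_{it}$ is independent of the past of the series.
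- **(C7)** $\Omega\subset(0,\infty)^{m+s+1}$ is compact, $\sup_\Omega\sum_j\gamma_j<1$, and each $\theta_{0i}$ is interior to $\Omega$.
- **(C8)** At $\theta_{0i}$, the polynomials $\mathcal A(z)=\sum_{j=1}^m\alpha_jz^j$ and $\mathcal B(z)=1-\sum_{j=1}^s\gamma_jz^j$ are coprime, $\mathcal A(1)\ne0$ and $\alpha_m+\gamma_s\neq0$.
- **(C9)** $K$ is a symmetric Lipschitz density with bounded support, and $h\asymp n^{-\kappa_1}$ with $0<\kappa_1<1/(q+1)$.
- **(C10)** $\mathcal K\asymp n^{\kappa_2}$ with $1/8<\kappa_2<1/3$, and $p_n\asymp n^{\kappa_3}$ with $\kappa_3<d/2-1$.

We make three further regularity conditions explicit.

- **(R1)** (C2) and (C6) hold uniformly in $i$, in the sense that the second derivatives have a common bound and $\inf_iE|\nu_{it}^2-1|>0$.
- **(R2)** For some $c>0$, $E\{\overline{\mathbf X}_1^{\mathrm T}\mathbf g(\mathbf X_0)\}^2\ge c\int_{\mathcal I^q}\|\mathbf g\|^2$ for all $n$ and all $\mathbf g\in\mathcal G$.
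- **(R3)** $\mathbf X_0$ has a density $\varphi$ that is differentiable almost everywhere, and $\boldsymbol\Sigma_x(\mathbf X_0)$ is almost surely nonsingular.

**Remark 1** These conditions are not printed in [14], but each corresponds to a step of the argument there.

- That argument uses one spline approximation constant for all $i$. It also applies, uniformly in $i$, Theorem 7.1 of [9], which requires $\nu_{it}^2$ to be nondegenerate. (R1) records these two uses.
- (R2) is a basis-free form of the lower bound on the population Gram matrix asserted in the proof of Lemma 1 of [14]. It does not follow from (C1) and (C3), as a factor with finitely many values shows.
- (R3) is used in the two steps for which [14] refers to [11].

Both (R2) and (R3) hold if, on $\mathcal I^q$, the density is differentiable and bounded away from zero and $\boldsymbol\Sigma_x$ is positive definite. Indeed, $E(\overline{\mathbf X}_1\overline{\mathbf X}_1^{\mathrm T}\mid\mathbf X_0=\mathbf u)$ is continuous with determinant $\det\boldsymbol\Sigma_x(\mathbf u)>0$, so it is uniformly positive definite.

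**Theorem 1** *Under (C1)–(C10) and (R1)–(R3), $\|\widehat{\mathbf M}-\mathbf M\|_\Sigma^2=O_p(R_n)$, where*
$$R_n=p_n\Big(\frac{\mathcal K^2(\log n)^2}{n^2}+\mathcal K^{-8}\Big)+\Big(\frac{\mathcal K\log n}{n}+\mathcal K^{-4}\Big)+p_n^{-1}\Big(h^4+\frac{\log n}{nh^q}\Big).$$

**Theorem 2** *Under the same conditions, $\|\widehat{\mathbf M}^{-1}-\mathbf M^{-1}\|_\Sigma^2=O_p(R_n)$.*

**Remark 2** The rate $R_n$ is exactly that of [14]. Theorem 2 of [14] also assumes $R_n=o(p_n^{-1})$, which we do not need. Our proofs do not use (C3), (C8) or the interiority in (C7).

## 5 Two examples

These examples show that (C1)–(C10) alone do not imply the rate. We do not claim that (R1)–(R3) are the weakest possible supplement, and the Appendix does not depend on this section.

In both examples $\mathcal K\asymp n^{1/5}$, and the errors are independent copies of a Gaussian GARCH(1,1) process satisfying (C5) with $d=5$. Such a process is geometrically mixing [9, Chapter 3]. With $\mathbf 1$ the vector of ones, we use
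$$\|\widehat{\mathbf M}-\mathbf M\|_\Sigma^2\ge p_n^{-1}\big(\mathbf 1^{\mathrm T}\widehat{\mathbf M}\mathbf 1/\mathbf 1^{\mathrm T}\mathbf M\mathbf 1-1\big)^2. \tag{5.1}$$

**Example 1 (a rough density).** Let $q=1$, $y_{it}=X_t+\epsilon_{it}$, $h=n^{-1/10}$ and $p_n\asymp n^{1/10}$. At each step $X_t$ stays where it is with probability $1/2$. Otherwise it is redrawn from the density $\varphi(u)=1+\sum_{k\ge2}2^{-k}\sin(2\pi4^ku)$ on $[0,1]$. Every condition holds except the differentiability of $\varphi$.

Computing the bias in the proof of Proposition 3 gives
$$\widehat\Sigma-\Sigma=\frac{(X_n-EX_0)\,h\beta_h(X_n)}{2\varphi(X_n)+o_p(1)}+O_p(h^2),$$
where
$$\beta_h(u)=\sum_{k\ge2}2^{-k}\cos(2\pi4^ku)\int xK(x)\sin(2\pi4^khx)\,dx .$$
The integral is bounded, and is of exact order $4^kh$ when $4^kh$ is small. Hence the supremum and the $L^2$ norm of $\beta_h$ are both of exact order $h^{1/2}$. So $|\widehat\Sigma-\Sigma|\ge ch^{3/2}$ with probability bounded away from zero.

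Propositions 1 and 2 do not use the density. They give $p_n^{-2}\mathbf 1^{\mathrm T}(\widehat{\mathbf M}-\mathbf M)\mathbf 1=\widehat\Sigma-\Sigma+o_p(h^2)$. By (5.1), the squared loss exceeds $cn^{-2/5}$ with probability bounded away from zero, whereas $R_n\asymp n^{-1/2}$.

**Example 2 (a singular $\boldsymbol\Sigma_x$).** Let $U_t$ be i.i.d. uniform on $[0,1]$. Take $\mathbf X_t=(U_t,2^{U_{t-1}}-1)^{\mathrm T}$, $y_{it}=x_{t,2}+\epsilon_{it}$, $h=n^{-1/6}$ and $p_n=n$. Then (C1)–(C10) hold, $R_n\to0$ and $\mathbf M=\mathbf D$. With probability tending to one the spline fit is unique, since $2^x$ is not a rational function and every knot cell receives many observations.

Given the factors, the average row $\bar{\mathbf c}$ of $\widehat{\mathbf C}$ is symmetrically distributed about $(0,1)$. By convexity, $\bar{\mathbf c}\,\widehat{\boldsymbol\Sigma}\,\bar{\mathbf c}^{\mathrm T}\ge\widehat\Sigma_{22}$ with conditional probability at least $1/2$. Now $\widehat\Sigma_{22}$ is the weighted variance of $2^{U_{t-1}}$ over a window of width of order $h$. Lemma 1, applied to the local moments of orders 0, 1 and 2, shows that it exceeds $ch^2$ with probability tending to one. By (5.1), the squared loss exceeds $cp_nh^4=cn^{1/3}$ with probability at least $1/2-o(1)$.

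## Appendix: Proofs of the Theorems

Stationary processes are indexed by $\mathbb Z$. Positive constants $c,C$ do not depend on $n,i,t,\theta$ or $\mathbf u$. Inequalities are asserted for large $n$, and "w.h.p." means with probability tending to one. For matrices, $\|\cdot\|$ is the operator norm. Put
$$r_n=\sqrt{\frac{\mathcal K\log n}{n}}+\mathcal K^{-2},\qquad \omega_n=h^2+\sqrt{\frac{\log n}{nh^q}},\qquad L=\lceil\log^2n\rceil,\qquad\tau=\frac{\sqrt n}{L^2},$$
so that $p_nR_n\asymp p_n^2r_n^4+p_nr_n^2+\omega_n^2$. By (C7), we can fix $\rho\in(\rho_0,1)$ with $\sup_\Omega\sum_j\gamma_j\rho^{-2j}<1$.

For a stationary sequence $\xi_t$, define the seminorm $S$ by
$$S^2=L^{-1}\max_{k\le2L}\mathrm{var}(\xi_1+\dots+\xi_k).$$
We always have $S^2\le4LE\xi_t^2$, and $S^2\le2E\xi_t^2$ if the terms are uncorrelated. Lemma 1 gives the uniform bound $|\mathbb P_n\xi_t-E\xi_t|\le C(1+S)\sqrt{\log n/n}$ under (a) an envelope condition, (b) a Lipschitz condition and (c) a short memory condition. The three lemmas are stated and proved at the end, independently of the propositions.

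**Proposition 1** *There are nonrandom $\mathbf a_i^*\in\mathcal G$ such that $b_{it}=\overline{\mathbf X}_t^{\mathrm T}(\mathbf a_i-\mathbf a_i^*)(\mathbf X_{t-1})$ satisfies*
$$Eb_{it}^2\le C\mathcal K^{-4},\qquad|b_{it}|\le C\mathcal K^{-3/2}, \tag{A.1}$$
*and w.h.p. $\max_i\sup_{\mathbf u}\|\widehat{\mathbf a}_i(\mathbf u)-\mathbf a_i^*(\mathbf u)\|\le Cr_n$. Moreover, $\|\widehat{\mathbf C}-\mathbf C\|_F^2=O_p(p_nr_n^2)$.*

**Proof of Proposition 1.** Write $\|\mathbf g\|_*^2=E\{\overline{\mathbf X}_1^{\mathrm T}\mathbf g(\mathbf X_0)\}^2$. For $\mathbf g\in\mathcal G$,
$$\sup_{\mathbf u}\|\mathbf g(\mathbf u)\|\le C\mathcal K^{1/2}\|\mathbf g\|_*,\qquad \mathrm{Lip}(\mathbf g)\le C\mathcal K^{3/2}\|\mathbf g\|_*. \tag{A.2}$$
For a univariate spline and the Lebesgue $L^2$ norm, this is the equivalence of norms on polynomials, rescaled to each knot interval. The constant and the centred components of an additive function are orthogonal in $L^2(\mathcal I^q)$, so (A.2) follows from (R2).

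By (R1) and the approximation theorem for splines [4, Chapter XII], some $\mathbf g_i\in\mathcal G$ is uniformly within $C\mathcal K^{-2}$ of $\mathbf a_i$. Let $\mathbf a_i^*$ be the $\|\cdot\|_*$-projection of $\mathbf a_i$ on $\mathcal G$. Both $\|\mathbf a_i-\mathbf a_i^*\|_*$ and $\|\mathbf a_i^*-\mathbf g_i\|_*$ are at most $\|\mathbf a_i-\mathbf g_i\|_*\le C\mathcal K^{-2}$. With (A.2), this gives (A.1).

Let the $O(\mathcal K)$ columns of $\boldsymbol\Phi(\cdot)$ be a $\|\cdot\|_*$-orthonormal basis of $\mathcal G$, and put $\mathbf Z_t=\boldsymbol\Phi(\mathbf X_{t-1})^{\mathrm T}\overline{\mathbf X}_t$. Then $E\mathbf Z_t\mathbf Z_t^{\mathrm T}=\mathbf I$, $E\mathbf Z_tb_{it}=\mathbf 0$, and $\|\boldsymbol\Phi(\mathbf u)\|+\|\mathbf Z_t\|\le C\mathcal K^{1/2}$. Set
$$\widehat{\mathbf A}=\mathbb P_n\mathbf Z_t\mathbf Z_t^{\mathrm T},\qquad\mathbf U_i=\mathbb P_n\mathbf Z_t(\epsilon_{it}+b_{it}).$$
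Apply Lemma 1 to the entries of $\mathbf Z_t\mathbf Z_t^{\mathrm T}$, which are bounded by $C\mathcal K\le\tau$. Since $\kappa_2<1/3$, w.h.p.
$$\|\widehat{\mathbf A}-\mathbf I\|_F^2\le C(\mathcal K^2+LE\|\mathbf Z_t\|^4)\frac{\log n}{n}=o(\mathcal K^{-1}).$$
Hence $\|\widehat{\mathbf A}^{-1}-\mathbf I\|\le\mathcal K^{-1/2}$.

Next apply Lemma 1 to $\mathbf w^{\mathrm T}\mathbf Z_t(\epsilon_{it}+b_{it})$, where $\mathbf w$ is a coordinate vector or a row of $\mathcal K^{-1/2}\boldsymbol\Phi(\mathbf u)$. These variables have mean zero and are bounded by $C\mathcal K+\epsilon_{it}^2$. Condition (b) follows from (A.2), and (c) is trivial. The terms $\mathbf w^{\mathrm T}\mathbf Z_t\epsilon_{it}$ are uncorrelated, so $S^2\le C+CL\mathcal K^{-3}\le C$. Thus w.h.p. $\|\mathbf U_i\|+\|\boldsymbol\Phi(\mathbf u)\mathbf U_i\|\le Cr_n$ for all $i$ and $\mathbf u$. The uniform bound now follows from
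$$\widehat{\mathbf a}_i-\mathbf a_i^*=\boldsymbol\Phi\mathbf U_i+\boldsymbol\Phi(\widehat{\mathbf A}^{-1}-\mathbf I)\mathbf U_i .$$

Finally, let $\mathbf C^*$ be the loading matrix formed from the $\mathbf a_i^*(\mathbf X_n)$. Then
$$E\|(\mathbf C-\mathbf C^*)\boldsymbol\Sigma^{1/2}\|_F^2=\sum_iE\,\mathrm{var}(b_{i,n+1}\mid\mathbf X_n)\le Cp_n\mathcal K^{-4}.$$
The law of $\boldsymbol\Sigma$ does not depend on $n$, so $\|\boldsymbol\Sigma^{-1}\|=O_p(1)$ by (R3). This proves the last assertion. □

We turn to the error variances and suppress the index $i$. With $\mathcal A,\mathcal B$ the polynomials of (C8) at a general $\theta\in\Omega$, define
$$\psi_0(\theta)=\alpha_0/\mathcal B(1),\qquad\sum_{j\ge1}\psi_j(\theta)z^j=\mathcal A(z)/\mathcal B(z).$$
These coefficients are nonnegative, and $\psi_0\ge c$. Since $|\mathcal B(z)|\ge c$ for $|z|\le\rho^{-2}$, Cauchy's estimate gives
$$\psi_j(\theta)\le C\rho^{2j},\qquad|\psi_j(\theta)-\psi_j(\theta')|\le C\rho^{2j}\|\theta-\theta'\|. \tag{A.3}$$
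Our measure of error is
$$\delta(\theta)=\sup_{j\ge0}\rho^{-2j}|\psi_j(\theta)-\psi_j(\theta_0)|.$$
For a sequence $e=(e_0,e_1,\dots)$ with $|e|_\rho=\sum_{j\ge0}\rho^j|e_j|<\infty$, put
$$v_\theta(e)=\psi_0(\theta)+\sum_{j\ge1}\psi_j(\theta)e_j^2,\qquad v_0=v_{\theta_0},\qquad f_\theta(e)=\frac{e_0^2}{v_\theta}-\frac{e_0^2}{v_0}+\log\frac{v_\theta}{v_0},$$
$$V(e)=1+\sum_{j\ge1}\rho^{2j}e_j^2,\qquad W(e)=\Big(1+\frac{e_0^2}{v_0}\Big)V .$$
Then
$$c\le v_\theta\le CV,\qquad|v_\theta-v_0|\le\delta(\theta)V. \tag{A.4}$$
Let $\mathbf e_t=(\epsilon_t,\epsilon_{t-1},\dots)$, $V_t=V(\mathbf e_t)$ and $W_t=W(\mathbf e_t)$. The sequence $v_\theta(\mathbf e_t)$ is the stationary solution of (2.2) at $\theta$, driven by the true errors. Hence $v_0(\mathbf e_t)=\sigma_t^2$ and $W_t=(1+\nu_t^2)V_t$, and $EW_t^d\le C$ by (C5) and (C6).

**Proposition 2** $\|\widehat{\mathbf D}-\mathbf D\|_F^2=O_p(p_nr_n^2)$.

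**Proof of Proposition 2.** All statements made w.h.p. hold simultaneously in $i$, $t$ and $\theta$.

*The criterion.* Put $\widehat\epsilon_t=\epsilon_t$ outside $2\le t\le n$, and form $\widehat{\mathbf e}_t$ from the $\widehat\epsilon_t$. Let $\Delta_t=r_n+\sum_{j\ge0}\rho^j|b_{t-j}|$. By Proposition 1, $E\Delta_t^2\le Cr_n^2$, and w.h.p.
$$|\widehat{\mathbf e}_t-\mathbf e_t|_\rho\le C\Delta_t\le1. \tag{A.5}$$

Apply Lemma 1 to $f_\theta(\mathbf e_t)/\{\delta(\theta)+r_n\}$ and to $W_t\Delta_t$. Its conditions hold as follows.

- (a) Both are bounded by $CW_t$, by Lemma 2 and (A.1).
- (b) By (A.3), we may take $\Lambda_t=Cr_n^{-1}(1+\epsilon_t^2)V_t$.
- (c) Set the lags $j\ge L$ to zero in $\mathbf e_t$ and in $\Delta_t$. By Lemma 2, the resulting change, capped at one, is at most $CW_t\sum_{j\ge L}\rho^j(1+|\epsilon_{t-j}|)$. This has mean at most $C\rho^L$.

Here $S^2\le CL$, so w.h.p. both averages are within $C\sqrt{L\log n/n}\le r_n$ of their means. In particular, $\mathbb P_nW_t\Delta_t\le Cr_n$. Lemmas 2 and 3 and (A.5) give, w.h.p.,
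$$\mathbb P_nf_\theta(\widehat{\mathbf e}_t)\ge\mathbb P_nf_\theta(\mathbf e_t)-C\delta(\theta)\mathbb P_nW_t\Delta_t\ge c\,\delta(\theta)^2-Cr_n\delta(\theta)-r_n^2. \tag{A.6}$$

*The starting values.* Let $J=1+\sum_{t\in\mathbb Z}\rho^{|t|}\epsilon_t^2$, and work on the event (A.5). The difference $x_t=\widetilde\sigma_t^2(\theta)-v_\theta(\widehat{\mathbf e}_t)$ satisfies $x_t=\sum_j\gamma_jx_{t-j}$ after a fixed number of steps, and $|x_t|\le CJ$ until then. By induction and the choice of $\rho$, $|x_t|\le C\rho^{2t}J$. The same holds for the restarted recursion.

The map $v\mapsto\widehat\epsilon_t^2/v+\log v$ has Lipschitz constant $C(1+\epsilon_t^2)$ on $[c,\infty)$. Therefore $Q(\theta)-Q(\theta_0)$ differs from $\mathbb P_nf_\theta(\widehat{\mathbf e}_t)$ by at most $CJ^2/n$. Since $Q(\widehat\theta)\le Q(\theta_0)$, (A.6) yields
$$\delta(\widehat\theta)\le C(r_n+J/\sqrt n)\le Cr_nJ .$$

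*The forecast.* By (A.4), (A.5) and Lemma 2, w.h.p.
$$|\widehat\sigma^2-\sigma_{n+1}^2|\le C\rho^{2n}J+|v_{\widehat\theta}(\widehat{\mathbf e}_{n+1})-v_{\widehat\theta}(\mathbf e_{n+1})|+\delta(\widehat\theta)V_{n+1}\le CV_{n+1}(\Delta_{n+1}+r_nJ).$$
The factors and errors are independent, so $EV_{n+1}^2\Delta_{n+1}^2\le Cr_n^2$. It remains to show that $\sum_iJ_i^2V_{i,n+1}^2=O_p(p_n)$.

Form $J'$ from $J$ by dropping the errors after time $n/3$, form $V'$ from $V_{n+1}$ by dropping those before time $2n/3$, and cap both at $\sqrt n$. The dropped parts have mean at most $C\rho^{n/3}$. The probability that a cap is reached for some $i$ is at most $Cp_nn^{-d/2}\to0$. So w.h.p. $JV_{n+1}\le4J'V'$ for all $i$. The mixing inequality $|\mathrm{cov}(\xi,\zeta)|\le4\alpha\|\xi\|_\infty\|\zeta\|_\infty$ gives
$$E(J'V')^2\le EJ^2\,EV_{n+1}^2+Cn^2\rho^{n/3}\le C,$$
and Markov's inequality completes the proof. □

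**Proposition 3** $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F=O_p(\omega_n)$.

**Proof of Proposition 3.** Let $\phi(\mathbf x)$ be $x_j$ or $x_jx_l$, and let $\mu(\mathbf u)=E\{\phi(\mathbf X_t)\mid\mathbf X_{t-1}=\mathbf u\}$. As the factors are bounded, it suffices to bound the error of the kernel estimator of $\mu$ at $\mathbf X_n$. At a point $\mathbf u$ this error is $\mathbb P_n\chi_t/\mathbb P_nk_t$, where
$$k_t=h^{-q}K(\|\mathbf X_{t-1}-\mathbf u\|/h),\qquad\chi_t=k_t\{\phi(\mathbf X_t)-\mu(\mathbf u)\}.$$

Apply Lemma 1 to $h^{q/2}k_t$ and $h^{q/2}\chi_t$. They are bounded by $Ch^{-q/2}\le\tau$, have Lipschitz constants in $\mathbf u$ that are polynomial in $n$, and depend only on times $t-1$ and $t$. For the first, $S^2\le CL\,Ek_t$. By the Markov property, $\chi_t$ is the martingale difference $k_t\{\phi(\mathbf X_t)-\mu(\mathbf X_{t-1})\}$ plus a term bounded by $Chk_t$. So for the second, $S^2\le C(1+Lh^2)Ek_t\le CEk_t$. Thus w.h.p., for all $\mathbf u$,
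$$|\mathbb P_nk_t-Ek_t|\le C(1+Ek_t)\sqrt L\,\omega_n,\qquad|\mathbb P_n\chi_t-E\chi_t|\le C(1+Ek_t)\,\omega_n . \tag{A.7}$$
Note that $\sqrt L\,\omega_n\to0$.

Suppose $\varphi$ is positive and differentiable at an interior point $\mathbf u$. Then $Ek_t\to\varphi(\mathbf u)\int K(\|\mathbf x\|)\,d\mathbf x>0$. Also
$$E\chi_t=\int K(\|\mathbf x\|)\{\mu(\mathbf u+h\mathbf x)-\mu(\mathbf u)\}\varphi(\mathbf u+h\mathbf x)\,d\mathbf x=O(h^2),$$
because the linear term is odd. Hence there is a nonrandom $H(\mathbf u)<\infty$ such that, on the event (A.7), the error at $\mathbf u$ is at most $H(\mathbf u)\omega_n$ whenever $n\ge H(\mathbf u)$. By (R3), $H(\mathbf X_n)$ is almost surely finite. Its law does not depend on $n$, so it is $O_p(1)$. □

### Proof of Theorem 1 and Theorem 2

Let $\mathbf E=\widehat{\mathbf C}-\mathbf C$. Then
$$\widehat{\mathbf M}-\mathbf M=\mathbf C(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf C^{\mathrm T}+\mathbf C\widehat{\boldsymbol\Sigma}\mathbf E^{\mathrm T}+\mathbf E\widehat{\boldsymbol\Sigma}\mathbf C^{\mathrm T}+\mathbf E\widehat{\boldsymbol\Sigma}\mathbf E^{\mathrm T}+\widehat{\mathbf D}-\mathbf D .$$
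From $\mathbf M\succeq\mathbf D\succeq c\mathbf I$ and $\mathbf M\succeq\mathbf C\boldsymbol\Sigma\mathbf C^{\mathrm T}$ we get $\|\mathbf M^{-1/2}\|\le C$ and $\|\mathbf M^{-1/2}\mathbf C\|^2\le\|\boldsymbol\Sigma^{-1}\|$. Also $\|\widehat{\boldsymbol\Sigma}\|\le C$, because the factors are bounded. Therefore
$$\|\mathbf M^{-1/2}\widehat{\mathbf M}\mathbf M^{-1/2}-\mathbf I\|_F\le C(1+\|\boldsymbol\Sigma^{-1}\|)\big(\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F+\|\mathbf E\|_F+\|\mathbf E\|_F^2+\|\widehat{\mathbf D}-\mathbf D\|_F\big). \tag{A.8}$$
By Propositions 1–3, the square of the right side is $O_p(\omega_n^2+p_nr_n^2+p_n^2r_n^4)=O_p(p_nR_n)$. This proves Theorem 1.

We also have $\widehat{\mathbf D}\succeq c\mathbf I$, $\|\boldsymbol\Sigma\|\le C$ and, by Proposition 3, $\|\widehat{\boldsymbol\Sigma}^{-1}\|=O_p(1)$. So (A.8) applies with the estimated and true matrices exchanged, and gives
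$$\|\widehat{\mathbf M}^{-1/2}\mathbf M\widehat{\mathbf M}^{-1/2}-\mathbf I\|_F^2=O_p(p_nR_n).$$
The symmetric matrices $\widehat{\mathbf M}^{-1/2}\mathbf M\widehat{\mathbf M}^{-1/2}$ and $\mathbf M^{1/2}\widehat{\mathbf M}^{-1}\mathbf M^{1/2}$ have the same eigenvalues. The left side is therefore $p_n\|\widehat{\mathbf M}^{-1}-\mathbf M^{-1}\|_\Sigma^2$, which proves Theorem 2. □

**Lemma 1** *Consider at most $n^C$ families $\xi_t(z)$, with $z$ ranging in a fixed bounded subset of a Euclidean space. Each family belongs to one index $i\le p_n$, and $\xi_t(z)$ is a function of $(\mathbf X_{t-j},\epsilon_{i,t-j})_{j\ge0}$ that may depend on $n$ but not on $t$. Suppose that*

*(a) $|\xi_t(z)|\le\tau+F_{it}$, where $F_{it}\ge0$ and $EF_{it}^d\le C$;*

*(b) $|\xi_t(z)-\xi_t(z')|\le\Lambda_t\|z-z'\|$, where $E\Lambda_t\le n^C$;*

*(c) for each $z$, some function $\xi_t'$ of the lags $0\le j\le L$ satisfies $E\min(1,|\xi_t-\xi_t'|)\le C\rho^L$.*

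*Then w.h.p., for all families and all $z$,*
$$|\mathbb P_n\xi_t(z)-E\xi_t(z)|\le C\{1+S(z)\}\sqrt{\log n/n}.$$

**Proof of Lemma 1.** We use the following inequality [13, Theorem 2.1]. Let $\zeta_t$ be stationary and centred, with $|\zeta_t|\le B$ and mixing coefficients $\alpha(\cdot)$. Let $1\le N\le n$ and $v=\max_{k\le N}\mathrm{var}(\zeta_1+\dots+\zeta_k)$. For $x>4NB$,
$$P\Big(\Big|\sum_{t=1}^n\zeta_t\Big|>x\Big)\le4\exp\Big(-\frac{x^2}{64nv/N+\frac83xNB}\Big)+\frac{4n}{N}\alpha(N). \tag{A.9}$$

By Markov's inequality, for some $C'$, w.h.p. $\mathbb P_n\Lambda_t\le n^{C'}$ in all families. Divide the range of $z$ into polynomially many cells of diameter at most $n^{-C'-1}$. For each family, choose in each cell a point where $S$ is within one of its infimum over that cell. By (b), it suffices to treat these polynomially many sequences.

Let $\zeta_t$ be $\xi_t'$ clipped to $[-2\tau,2\tau]$. By (a),
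$$|\xi_t-\zeta_t|\le F_{it}1\{F_{it}>\tau\}+4\tau\min(1,|\xi_t-\xi_t'|).$$
By (C10), $P(\max_{i\le p_n,\,2\le t\le n}F_{it}>\tau)\le Cnp_n\tau^{-d}\to0$. Also $\rho^L$ decays faster than every power of $n$. So w.h.p. $|\xi_t-\zeta_t|\le1/n$ for all chosen sequences and all $2\le t\le n$. Since $d>2$, the same bound gives
$$E|\xi_t-\zeta_t|\le C\tau^{1-d}\le n^{-1/2},\qquad E(\xi_t-\zeta_t)^2\le C\tau^{2-d}\le1/(4L).$$
We may therefore replace $\xi_t$ by $\zeta_t$, which increases $S$ by at most one.

Apply (A.9) to $\zeta_t-E\zeta_t$ with $N=2L$, $B=4\tau$ and $x=A(1+S)\sqrt{n\log n}$. Here $NB=8\sqrt n/L$, and the mixing coefficient of $\zeta_t$ at lag $2L$ is at most $\rho^L$. The probability is thus at most $4n^{-A^2/64}+4n\rho^L$. A union bound with $A$ large completes the proof. □

**Lemma 2** *We have $|f_\theta|\le C\delta(\theta)W$. If $|e'-e|_\rho\le1$, then*
$$|f_\theta(e')-f_\theta(e)|\le C\delta(\theta)W(e)|e'-e|_\rho,$$
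*and $|G(e')-G(e)|\le CG(e)|e'-e|_\rho$ for $G=W$ and for $G=v_\theta$.*

**Proof of Lemma 2.** Write $\delta=\delta(\theta)$ and $f_\theta=\lambda-xy$, where
$$\lambda=\log(v_\theta/v_0),\qquad x=(v_\theta-v_0)/v_\theta,\qquad y=e_0^2/v_0.$$
By (A.4), $|\lambda|+|x|\le C\delta V$, which gives the first claim.

Let $\partial_j=\partial/\partial e_j$. For $j\ge1$, $|\partial_jv_\theta|=2\psi_j|e_j|\le2\sqrt{\psi_jv_\theta}\le C\rho^jv_\theta$, while $\partial_0v_\theta=0$. In the same way,
$$|\partial_jV|\le2\rho^jV,\qquad|\partial_j(v_\theta-v_0)|\le2\rho^j\delta V,\qquad|\partial_jy|\le C\rho^j(1+y).$$
Consequently both
$$\partial_jx=\frac{\partial_j(v_\theta-v_0)}{v_\theta}-x\frac{\partial_jv_\theta}{v_\theta}\qquad\text{and}\qquad\partial_j\lambda=\frac{\partial_j(v_\theta-v_0)}{v_\theta}-x\frac{\partial_jv_0}{v_0}$$
are at most $C\rho^j\delta V$ in absolute value. Hence $|\partial_jf_\theta|\le C\rho^j\delta W$ and $|\partial_j\log G|\le C\rho^j$. The latter shows that $G\le CG(e)$ on the segment from $e$ to $e'$. Integrating along this segment proves the remaining claims. □

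**Lemma 3** $Ef_\theta(\mathbf e_t)\ge c\,\delta(\theta)^2$ *for all $\theta\in\Omega$.*

**Proof of Lemma 3.** Put $g_t=v_\theta(\mathbf e_t)-\sigma_t^2$ and $w=\sigma_t^2/v_\theta(\mathbf e_t)$. The inequality $\log w\le2(\sqrt w-1)$, (A.4) and the Cauchy–Schwarz inequality give
$$Ef_\theta(\mathbf e_t)=E(w-1-\log w)\ge E(\sqrt w-1)^2\ge cE(g_t^2/V_t^2)\ge c(E|g_t|)^2 .$$
It remains to prove that $\delta(\theta)\le CE|g_t|$.

The variables $\eta_t=\epsilon_t^2-\sigma_t^2$ are martingale differences, and $E|\eta_t|=E\sigma_t^2\,E|\nu_t^2-1|\ge c$ by (R1). Let $\mathcal A_0,\mathcal B_0$ be the polynomials at $\theta_0$, and let polynomials act on sequences through the backward shift. Up to additive constants, (2.2) gives
$$\mathcal B\,v_\theta(\mathbf e_t)=\mathcal A\epsilon_t^2,\qquad(\mathcal B_0-\mathcal A_0)\epsilon_t^2=\mathcal B_0\eta_t,\qquad(\mathcal B_0-\mathcal A_0)\sigma_t^2=\mathcal A_0\eta_t .$$
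Writing $\mathcal A\mathcal B_0-\mathcal A_0\mathcal B=\sum_{j=1}^{m+s}\pi_jz^j$, we obtain
$$(\mathcal B_0-\mathcal A_0)\mathcal B\,g_t=\text{constant}+\sum_{j=1}^{m+s}\pi_j\eta_{t-j}.$$
The left side has $L^1$ norm at most $CE|g_t|$. Its conditional expectations given the series up to time $t-j$ and up to time $t-j-1$ differ by $\pi_j\eta_{t-j}$. Hence $|\pi_j|\le CE|g_t|$.

Cauchy's estimate on $|z|=\rho^{-2}$, applied to
$$\frac{\mathcal A}{\mathcal B}-\frac{\mathcal A_0}{\mathcal B_0}=\frac{\sum_j\pi_jz^j}{\mathcal B\mathcal B_0},$$
now gives $|\psi_j(\theta)-\psi_j(\theta_0)|\le C\rho^{2j}E|g_t|$ for $j\ge1$. The case $j=0$ follows from
$$Eg_t=\psi_0(\theta)-\psi_0(\theta_0)+E\epsilon_t^2\sum_{j\ge1}\{\psi_j(\theta)-\psi_j(\theta_0)\}.\qquad\square$$
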